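# When Gromov-Wasserstein Takes a Subspace Detour: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the quadratic transport cost is damped outside a subspace, optimal plans converge to the Monge-Knothe plan. Bonet et al. (2021) carried Monge-Knothe plans over to the Gromov-Wasserstein (GW) problem, but set aside the analogous limit for the classical GW costs, which are not separable. We study this limit for the costs $|x-x'|^q$, $q\ge1$, and subspaces of any dimension $k$. We identify it wherever the plan between the projections is one-to-one and nondegenerate. If $k+2q\le4$, it is described by a separate GW problem on each fibre. If $k+2q>4$, it solves one explicit problem that couples all the fibres, and the fibrewise description fails. For Mémoli's distance, Monge-Knothe plans therefore arise as limits for subspaces of dimension one or two, and not in general beyond.

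## 1 Introduction

Triangular couplings are cheap to build, and in classical optimal transport (OT) a limit theorem justifies their use. Carlier et al. (2010) obtained the Knothe-Rosenblatt rearrangement as a limit of optimal plans for increasingly anisotropic costs. Muzellec and Cuturi (2019) did the same for the Monge-Knothe (MK) subspace detour, which matches the projections on a subspace first and the conditional measures next.

The GW distance (Mémoli, 2011; Sturm, 2012) compares measures through their internal distances. It is a nonconvex problem, and projections are a common way of simplifying it (Vayer et al., 2019; Shahbazi et al., 2026). Bonet et al. (2021) introduced subspace detours for GW and asked whether they too are limits of optimal plans. Since the known proof needs a separable cost, they turned to a new separable loss, which is no longer invariant under isometries. Later work on the structure of GW plans concerns fixed costs (Dumont et al., 2025; Huang et al., 2026). To our knowledge, the limit has not been identified for any distance cost.

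In this work, we answer the question for all powers $q\ge1$ of the Euclidean distance. We shrink the directions orthogonal to two $k$-dimensional subspaces by a factor $h\to0$, and find three regimes.

| Regime | Example | Order at which fibres are matched | Limit problem |
|---|---|---|---|
| $k+2q<4$ | rods, $q=1$ | $h^{k+2q}$ | GW on each fibre, with a new explicit loss |
| $k+2q=4$ | plates, $q=1$ | $h^4\log(1/h)$ | GW on each fibre, with *squared* distances |
| $k+2q>4$ | $q=2$, or $k\ge3$ | $h^4$ | one problem coupling all fibres |

No continuity is assumed of the densities or of the optimal maps. The results hold above the *regular* points of the projected plan, and we give natural cases in which almost every point is regular. In the first two regimes, under a stability condition, MK plans are also exactly the detours that attain the GW cost up to an error of lower order than the one in the table. An example shows that the threshold is sharp.

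## 2 Background

This section fixes the notation for detours, recalls the classical limit theorem and introduces the degenerate GW problem.

### 2.1 Subspace detours and disintegration

Let $E\subset\mathbb R^d$ and $F\subset\mathbb R^{d'}$ be subspaces of dimension $k\ge1$, both identified with $\mathbb R^k$. We write
$$x=(u,\xi)\in E\times E^\perp,\qquad y=(v,\eta)\in F\times F^\perp,\qquad z=(u,v).$$
Throughout, $\mu$ and $\nu$ are absolutely continuous probability measures with compact support, and their projections $\mu_E,\nu_F$ have bounded densities $f,g$. The *fibres* $\mu_u$ and $\nu_v$ are the conditional laws of $\xi$ given $u$ and of $\eta$ given $v$.

A coupling $\pi\in\Pi(\mu,\nu)$ disintegrates as $\sigma\otimes\pi_z$. The *base plan* $\sigma$ is the law of $z$, and $\pi_z$ is the law of $(\xi,\eta)$ given $z$. We denote by $\Pi_\sigma$ the set of couplings with base plan $\sigma$. When $\sigma$ is optimal, these are the subspace detours. An MK plan is a detour in which almost every $\pi_z$ is an optimal coupling of $\mu_u$ and $\nu_v$, for a cost to be specified.

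### 2.2 Classical optimal transport

For the cost $|u-v|^2+h^2|\xi-\eta|^2$, optimal plans converge to the MK plan as $h\to0$ (Carlier et al., 2010; Muzellec and Cuturi, 2019). The proof uses the invertibility of the base map, and Carlier et al. show that the conclusion can fail without it.

We use three standard facts about continuous costs on compact sets (Villani, 2009, Theorem 5.10 and Corollary 5.22). Optimal plans have cyclically monotone support, Kantorovich potentials exist, and optimal plans can be selected measurably in the marginals.

### 2.3 Gromov-Wasserstein

Fix $q\ge1$. Put $D_h(x,x')=(|u-u'|^2+h^2|\xi-\xi'|^2)^{q/2}$, and define $D_h(y,y')$ likewise. We study
$$GW_h^2=\min_{\pi\in\Pi(\mu,\nu)}\mathcal E_h(\pi),\qquad \mathcal E_h(\pi)=\iint\big(D_h(x,x')-D_h(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y'). \tag{1}$$
This is the GW problem between two bodies of thickness $h$. Mémoli's distance is the case $q=1$, and the squared-distance cost of Bonet et al. is the case $q=2$.

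Minimizing $\mathcal E_h$ amounts to maximizing
$$Q_h(\pi)=\iint D_h(x,x')D_h(y,y')\,d\pi\,d\pi .$$
By first variation, a minimizer $\gamma_h$ also maximizes $\int c_h\,d\pi$, where $c_h(x,y)=\int D_h(x,x')D_h(y,y')\,d\gamma_h(x',y')$ (see Séjourné et al., 2021; Dumont et al., 2025).

A *limit plan* is a weak limit $\gamma$ of minimizers $\gamma_h$ along a sequence $h\to0$. Since $D_h\to D_0$ uniformly, its base plan $\sigma$ minimizes $\mathcal E_0$ on $\Pi(\mu_E,\nu_F)$. It remains to find $\gamma_z$.

## 3 Subspace detours as limits of GW plans

We first explain where the threshold comes from. We then state the limit theorems and compare the cost of a detour with the optimum.

### 3.1 Motivations

Write $D_h(x,x')=|u-u'|^q+\phi_h(x,x')$, and likewise for $y$. Then
$$Q_h(\pi)=\iint\Big(|u-u'|^q|v-v'|^q+\phi_h(x,x')|v-v'|^q+|u-u'|^q\phi_h(y,y')\Big)d\pi\,d\pi+J_h(\pi), \tag{2}$$
where $J_h(\pi)=\iint\phi_h(x,x')\phi_h(y,y')\,d\pi\,d\pi$.

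If $\sigma$ is one-to-one, only $J_h$ varies on $\Pi_\sigma$. Its kernel behaves like $h^4|u-u'|^{q-2}|v-v'|^{q-2}$, so it is at most of order $\varepsilon^2$, where
$$\varepsilon^2=\begin{cases}h^{k+2q}&\text{if }k+2q<4,\\ h^4\log(1/h)&\text{if }k+2q=4,\\ h^4&\text{if }k+2q>4.\end{cases} \tag{3}$$
In the first two cases the kernel concentrates on the diagonal, and distinct fibres stop interacting.

The difficulty is that the two middle terms of (2) are much larger than $J_h$. A minimizer can exploit them by moving its base plan slightly.

### 3.2 Properties of the base plan

Let $n(p)=q|p|^{q-2}p$ be the gradient of $|p|^q$, with $n(0)=0$. The mixed Hessian of the linearized base cost is
$$H_\sigma(u,v)=\int n(u-u')\,n(v-v')^T\,d\sigma(u',v').$$

**Definition 1.** Fix Borel versions of the conditional laws of $\sigma$. A point $(u,v)\in\operatorname{spt}\sigma$ is *regular* if $\sigma(\cdot\,|u)=\delta_v$, $\sigma(\cdot\,|v)=\delta_u$ and $H_\sigma(u,v)$ is invertible. The set $\mathcal R$ of regular points is the graph of an injective map $T$. We call $\sigma$ regular if $\sigma(\mathcal R)=1$.

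**Proposition 1.** *Let $\sigma$ minimize $\mathcal E_0$.*

1. *If $k=1$ and $\sigma$ is the increasing or decreasing rearrangement, then $\sigma$ is regular.*
2. *Let $\rho$ be a probability measure with a bounded density whose support is a convex body. There is $\delta>0$ such that $\sigma$ is regular whenever $\mu_E$ and $\nu_F$ are, each up to a similarity, within $W_\infty$ distance $\delta$ of $\rho$.*
3. *If $k=1$ and $q=2$, then $H_\sigma\neq0$ holds $\sigma$-almost everywhere.*

*In cases 1 and 2, $H_\sigma^{-1}$ is bounded on $\operatorname{spt}\sigma$.*

*Proof.* See Appendix D. ∎

These conditions place no restriction on the fibres.

### 3.3 Limit of optimal transport plans

**The local regime.** For $k+2q\le4$, define the fibre loss
$$L_z(s,s')=\begin{cases}(s^2-s'^2)^2&\text{if }k+2q=4,\\ \Lambda\big(f(u)s,\ g(v)s'\big)&\text{if }k+2q<4,\end{cases} \tag{4}$$
where
$$\Lambda(s,s')=\int_{\mathbb R}\big((r^2+s^2)^{q/2}-(r^2+s'^2)^{q/2}\big)^2\,dr .$$
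In the second case $k=1$ and $q<3/2$, so $\Lambda$ is finite. Let $\operatorname{Opt}(z)$ be the set of minimizers of
$$\iint L_z\big(|\xi-\xi'|,|\eta-\eta'|\big)\,d\kappa\,d\kappa,\qquad\kappa\in\Pi(\mu_u,\nu_v).$$
From now on, MK plans are taken with respect to this fibre problem.

**Theorem 1.** *Let $k+2q\le4$ and let $\gamma=\sigma\otimes\gamma_z$ be a limit plan. For $\sigma$-almost every $z\in\mathcal R$, the measure $\gamma_z$ is the barycenter of a probability measure on $\operatorname{Opt}(z)$.*

*In particular, suppose that the base problem and almost every fibre problem have unique solutions, and that $\sigma$ is regular. Then $\gamma_h$ converges to the MK plan as $h\to0$.*

*Proof.* See Appendix B. ∎

**The nonlocal regime.** Put $\theta(x,x')=\frac q2|u-u'|^{q-2}|\xi-\xi'|^2$, and define $\theta(y,y')$ likewise. For a limit plan $\gamma$, set
$$a(z,\xi)=\int\theta(x,x')\,n(v-v')\,d\gamma(x',y'),\qquad b(z,\eta)=\int\theta(y,y')\,n(u-u')\,d\gamma(x',y').$$
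If $\sigma$ is regular, these vector fields depend only on $\mu$, $\nu$ and $\sigma$.

**Theorem 2.** *Let $k+2q>4$, let $\gamma=\sigma\otimes\gamma_z$ be a limit plan, and let $Z\subset\mathcal R$ be a Borel set on which $H_\sigma^{-1}$ is bounded. Then $\gamma$ maximizes*
$$\mathcal J_Z(\pi)=\iint\theta(x,x')\,\theta(y,y')\,d\pi\,d\pi-2\int_{\{z\in Z\}}\big\langle a(z,\xi),H_\sigma(z)^{-1}b(z,\eta)\big\rangle\,d\pi \tag{5}$$
*among the plans $\pi\in\Pi_\sigma$ that agree with $\gamma$ on $\{z\notin Z\}$. If $\sigma(Z)=1$, it maximizes (5) on all of $\Pi_\sigma$.*

*Proof.* See Appendix C. ∎

The first term of (5) is the formal limit of $h^{-4}J_h$. The second comes from the freedom to bend the fibres by displacements of order $h^2$ along the subspaces.

### 3.4 Cost of the detour

We call a regular plan $\sigma$ *stable* if there is $C$ such that every $\varsigma\in\Pi(\mu_E,\nu_F)$ satisfies
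$$\Delta(\varsigma)^2\le C\big(\mathcal E_0(\varsigma)-\mathcal E_0(\sigma)\big),\qquad \Delta(\varsigma)=\int\big(|v-Tu|+|u-T^{-1}v|\big)\,d\varsigma. \tag{6}$$

**Theorem 3.** *Let $k+2q\le4$, let $\sigma$ be stable and let $\pi\in\Pi_\sigma$. Then $\mathcal E_h(\pi)=GW_h^2+o(\varepsilon^2)$ if and only if $\pi$ is an MK plan.*

*Proof.* See Appendix B. ∎

### 3.5 Closed form for squared distances

Let $q=2$, let $\mu,\nu$ be centered, and suppose $\sigma(Z)=1$. Write $\Sigma_{uv}=\int uv^Td\gamma$, and similarly $\Sigma_{v\xi}$ and $\Sigma_{u\eta}$. Then $H_\sigma=4(\Sigma_{uv}+uv^T)$. Expanding (5) shows that, up to a constant, $\mathcal J_Z/2$ equals
$$2\Big\|\int\xi\eta^Td\pi\Big\|_{\mathrm{Frob}}^2+\int\Big(|\xi|^2|\eta|^2-\big\langle|\xi|^2v+2\Sigma_{v\xi}\xi,\ (\Sigma_{uv}+uv^T)^{-1}(|\eta|^2u+2\Sigma_{u\eta}\eta)\big\rangle\Big)d\pi.$$
The fibres thus interact through a single matrix, their overall cross-covariance.

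## 4 Illustrations

We illustrate the threshold on measures with the same projection. A measure is called *asymmetric* if no isometry other than the identity preserves it.

**Corollary 1 (twisted copies).** *Let $\nu$ be the image of $\mu$ under $T_I(u,\xi)=(u,I_u\xi)$, where $(I_u)$ is a bounded measurable family of isometries of $E^\perp$. Suppose that $\mu_E$ and almost every $\mu_u$ are asymmetric.*

1. *If $k+2q\le4$, then $\gamma_h\to(\mathrm{Id},T_I)_\#\mu$.*
2. *For every $k$ and $q$ with $k+2q>4$, there is such a pair in $\mathbb R^{k+1}$ for which $(\mathrm{Id},T_I)_\#\mu$ is not a limit plan.*

So Mémoli's distance recovers an arbitrary twisting of the cross-sections of a thin rod or plate. Above the threshold, no fibrewise GW problem whose nonnegative loss vanishes exactly at $s=s'$ can describe the limit.

In the same setting we can compute the distance to leading order.

**Corollary 2.** *Let $k+2q\le4$ and let $\mu_E=\nu_F$ be asymmetric. Then the identity base plan is stable, and*
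$$\lim_{h\to0}\frac{GW_h^2}{\varepsilon^2}=\int f(u)^2\min_{\kappa\in\Pi(\mu_u,\nu_u)}\iint L\big(|\xi-\xi'|,|\eta-\eta'|\big)\,d\kappa\,d\kappa\ du.$$
*Here $L=\Lambda$ if $k+2q<4$, and $L(s,s')=\frac{q^2}{4}|\mathbb S^{k-1}|\,(s^2-s'^2)^2$ if $k+2q=4$.*

Both corollaries are proved in Appendix D.

## 5 Discussion

Separability of the loss is not needed for an MK limit. The singularity of the distance on the diagonal can decouple the fibres instead, and it does so exactly when $k+2q\le4$. For squared distances, Corollary 1 confirms the failure anticipated by Bonet et al., and Theorem 2 gives the problem that replaces the fibrewise one.

Our theorems say nothing above non-regular points. These can carry mass, since GW plans need not be maps (Huang et al., 2026). We also do not know whether proper mixtures occur in Theorem 1 when a fibre problem has several solutions. Rates of convergence and subspaces of unequal dimensions remain open.

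A threshold with a logarithmic critical case also appears for fractional Sobolev seminorms on thin domains (Braides et al., 2026). Our proofs do not use those results.

## A Changing the fibres of an optimal plan

As in Carlier et al. (2010), we compare $\gamma_h$ with a competitor whose fibres are prescribed. To control the middle terms of (2), we first show that the base plan of $\gamma_h$ is a graph up to an error of order $\varepsilon$.

### A.1 Conventions and estimates

Fix a sequence $\gamma_h\to\gamma$, with base plans $\sigma_h\to\sigma$, and write $H=H_\sigma$. All variables range over fixed closed balls containing the supports. The probability measures in $(\xi,\eta)$ then form a compact space $\mathcal K$ for the distance $W_1$. Constants do not depend on $h$, nor on the parameter $K$ below.

Put
$$\Phi_h(r,s)=(r^2+h^2s^2)^{q/2}-r^q,\qquad\omega_h(r)=h^2(r+h)^{q-2},$$
so that $\phi_h(x,x')=\Phi_h(|u-u'|,|\xi-\xi'|)$. For bounded $s$,
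$$\Phi_h+|\partial_s\Phi_h|+h|\partial_r\Phi_h|\le C\omega_h(r),\qquad \Big|\Phi_h-\frac q2s^2\omega_h(r)\Big|\le \frac{Ch}{r+h}\,\omega_h(r). \tag{7}$$
Indeed, scaling reduces to $h=1$. Then use Lipschitz continuity for $r\le1$ and Taylor's formula for $r\ge1$.

Let $\tau=h^2\log(1/h)$ if $k=q=1$, and $\tau=h^2$ otherwise. Since $f$ is bounded,
$$\int\omega_h(|u-u'|)\,d\mu_E(u')\le C\tau,\qquad\int\omega_h(|u-u'|)^2\,d\mu_E(u')\le C\varepsilon^2, \tag{8}$$
and likewise for $\nu_F$.

The functions $H_{\sigma_h}$ and $H$ are continuous, and $H_{\sigma_h}\to H$ locally uniformly. To see this, cut off $n$ in a ball of radius $r$ around $0$, which changes these functions by $O(r^k)$.

Because the marginals are fixed, weak convergence in $\Pi(\mu,\nu)$ extends to integrands $\varphi(x)\psi(y)\chi(x,y)$ with $\varphi,\psi\in L^2$ and $\chi$ continuous. This follows by approximating $\varphi,\psi$ with continuous functions. The same holds for tensor squares of plans.

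Now fix a compact set $Z\subset\mathcal R$, with projections $A$ and $B$. The map $T:A\to B$ is a homeomorphism. The measure $1_Z\gamma=1_{A\times B}\gamma$ has marginals $1_A\mu$ and $1_B\nu$. Every $\pi\in\Pi_\sigma$ has $\pi_z\in\Pi(\mu_u,\nu_v)$ for almost every $z\in Z$.

By the preceding remark, $1_{A\times B}\gamma_h\to1_Z\gamma$. Hence, if $\delta_h\to0$ slowly enough, the compact sets
$$Z_h=\{(u,v)\in\operatorname{spt}\sigma_h\cap(A\times B):\ |v-Tu|\le\delta_h\}$$
satisfy $1_{Z_h}\gamma_h\to1_Z\gamma$.

### A.2 Almost monotone sets

The first step below is Minty's change of variables, as used by Alberti and Ambrosio (1999) and McCann et al. (2012).

**Lemma 1.** *Let $0<\varepsilon\le1\le R$. Let $S\subset\mathbb R^k\times\mathbb R^k$ be a compact subset of the ball of radius $R$ such that*
$$\langle u-u',p-p'\rangle\ge-\varepsilon\big(|u-u'|+|p-p'|+\varepsilon\big)\qquad\text{for all }(u,p),(u',p')\in S.$$
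*Then, with $C=C(k,R)$, the set $S$ is covered by $Cr^{-k}$ balls of radius $r$ for $\varepsilon\le r\le2R$. Moreover, its sections $S_u=\{p:(u,p)\in S\}$ satisfy*
$$\operatorname{Leb}\{u:\operatorname{diam}S_u>K\varepsilon\}\le CK^{-1/2}\qquad\text{for all }K\ge1.$$

*Proof.* Suppose that two points of $S$ have $u+p$ in the same cube of side $r\ge\varepsilon$. Their distance $\delta$ satisfies $\delta^2\le kr^2+2r(\sqrt2\,\delta+r)$, so $\delta\le Cr$. This gives the covering.

Triple the radii, so that any two points of $S$ at distance at most $2r$ lie in a common ball. Let $S'$ be the part of $S$ in one ball. On $S'$ we have $\langle u-u',p-p'\rangle\ge-\ell^2$, where $\ell=C\sqrt{\varepsilon r}$.

Fix $u$ and a coordinate vector $e_i$. At most $Cr/\ell$ of the sections $S'_{u+j\ell e_i}$, $j\in\mathbb Z$, are nonempty. If $p$ and $p'$ belong to sections with indices $j<j'$, then $p_i'\ge p_i-\ell$. By telescoping, the oscillations of $p_i$ on these sections sum to at most $Cr$. Integrating over $0\le u_i<\ell$ and the other coordinates, and summing over $i$, gives
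$$\int\operatorname{diam}S'_u\,du\le C\ell r^k .$$

Apply Markov's inequality and sum over the balls. The set of $u$ with $\operatorname{diam}S_u\in(r,2r]$ then has measure at most $C\ell/r\le C\sqrt{\varepsilon/r}$. Summing over $r=2^jK\varepsilon$, $j\ge0$, finishes the proof. ∎

**Lemma 2.** *Fix $M\ge0$ and let $N_h$ be the closed $M\varepsilon$-neighbourhood of $Z_h$. For small $h$, the following hold.*

1. *For $z,z'\in N_h$,*
$$\int\big(|u-u''|^q-|u'-u''|^q\big)\big(|v-v''|^q-|v'-v''|^q\big)\,d\sigma_h(z'')\ge-C\varepsilon\big(|z-z'|+\varepsilon\big). \tag{9}$$
2. *For $\varepsilon\le r\le1$, the set $N_h$ is covered by $Cr^{-k}$ balls of radius $r$.*
3. *For $K\ge1$, the set of $u$ whose section in $N_h$ has diameter greater than $K\varepsilon$ has Lebesgue measure at most $CK^{-1/2}$. The same holds for $v$.*

*These statements also hold with $(Z,\sigma)$ in place of $(Z_h,\sigma_h)$.*

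*Proof.* For two points of $\operatorname{spt}\gamma_h$, monotonicity for $c_h$ reads
$$\int\big(D_h(x,x'')-D_h(x',x'')\big)\big(D_h(y,y'')-D_h(y',y'')\big)\,d\gamma_h(x'',y'')\ge0.$$
By (8), each factor differs by $O(\varepsilon)$ in $L^2(\gamma_h)$ from the corresponding factor in (9). This remains true if $z,z'$ are moved by $M\varepsilon$. The factors in (9) are $O(|z-z'|)$, so Cauchy-Schwarz gives (9).

Set
$$p_h(u,v)=\int n(u-u'')\,|v-v''|^q\,d\sigma_h(z'').$$
By convexity of $|\cdot|^q$, the left side of (9) is at most $\langle u-u',p_h(z)-p_h(z')\rangle$.

The function $p_h$ is uniformly Lipschitz in $u$, because $n$ has locally bounded variation and $f$ is bounded. Its derivative in $v$ is $H_{\sigma_h}$, which converges uniformly near $Z$ to the continuous invertible matrix $H$. Hence there is $r_0>0$ such that, for small $h$,
$$|v-v'|\le C\big(|u-u'|+|p_h(z)-p_h(z')|\big) \tag{10}$$
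whenever $z,z'\in N_h$ and $|z-z'|\le r_0$. If $|z-z'|>r_0$, then $|u-u'|$ is bounded below, because $N_h$ lies in shrinking neighbourhoods of the compact graph $Z$. So (10) holds on all of $N_h$.

Lemma 1 therefore applies to $\{(u,p_h(z)):z\in N_h\}$, with $C\varepsilon$ in place of $\varepsilon$. Inequality (10) transfers its conclusions to $N_h$. The roles of $u$ and $v$ are symmetric.

For $(Z,\sigma)$, start instead from the optimality of $\sigma$ for $\mathcal E_0$. ∎

### A.3 The competitor

Let $\alpha(x)$ and $\beta(y)$ be smooth, compactly supported, $\mathbb R^k$-valued and bounded by $M/2$. Define sheared coordinates
$$\hat u=u+h^2\alpha(x),\qquad\hat v=v+h^2\beta(y),\qquad\hat z=(\hat u,\hat v).$$
For small $h$, the maps $x\mapsto(\hat u,\xi)$ and $y\mapsto(\hat v,\eta)$ are diffeomorphisms. Since $h^2\le\varepsilon$, we have $\hat z\in N_h$ whenever $z\in Z_h$.

**Lemma 3.** *Let $u\mapsto\kappa_u\in\Pi(\mu_u,\nu_{Tu})$ be continuous on $A$, and let $K\ge1$. There are measures $\gamma_h'\le1_{Z_h}\gamma_h$ and $\pi_h'$, with the same marginals, that satisfy the following with $e=CK^{-1/2}+o(1)$.*

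1. *Their mass is at least $\sigma(Z)-e$, and they give $\hat z$ the same law $\sigma_h'$. This law is concentrated on a subset of $N_h\cap(A\times B)$ whose sections in both directions have diameter at most $K\varepsilon$.*
2. *The law $\mu_u'$ of $\xi$ given $\hat u=u$ under $\gamma_h'$ satisfies $\int\|\mu_u'-\mu_u\|_{TV}\,d\sigma_h'\le e$. The same holds for $\nu_v'$.*
3. *In sheared coordinates, $\pi_h'=\sigma_h'\otimes\kappa_z^h$ with $\int W_1(\kappa_z^h,\kappa_u)\,d\sigma_h'\le e$.*

*The constant depends on $\alpha,\beta$ only through $M$, and the term $o(1)$ is uniform in $K$.*

*Proof.* Let $G_h$ be the set of points of $N_h\cap(A\times B)$ at which both sections of $N_h$ have diameter at most $K\varepsilon$. Let $\gamma_h'$ be the restriction of $\gamma_h$ to $\{z\in Z_h,\ \hat z\in G_h\}$.

By absolute continuity, the sheared images of $1_A\mu$ and $1_B\nu$ converge to these measures in total variation. Together with Lemma 2, this gives the bound on the mass. The sheared marginals of $\gamma_h'$ are dominated by those images and have almost the same mass. They are therefore within $CK^{-1/2}+o(1)$ of $1_A\mu$ and $1_B\nu$ in total variation, which implies item 2.

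The map $v\mapsto\nu_v$ is continuous on $B$, so $W_1(\nu_v,\nu_{Tu})\to0$ uniformly on $G_h$. Starting from $\kappa_u$, move $\xi$ along a $W_1$-optimal plan from $\mu_u$ to $\mu_u'$, and move $\eta$ along one from $\nu_{Tu}$ to $\nu_v'$. This gives a measurable kernel $\kappa_z^h\in\Pi(\mu_u',\nu_v')$ satisfying item 3. The resulting $\pi_h'$ has the marginals of $\gamma_h'$. ∎

Our competitor is
$$\tilde\gamma_h=\gamma_h-\gamma_h'+\pi_h'\in\Pi(\mu,\nu).$$
It gives $\hat z$ the same law as $\gamma_h$ does.

Glue $\gamma_h'$ and $\pi_h'$ along their $x$-marginal, and leave the remaining mass in place. We obtain a random triple $(x,y,\zeta)$ such that $(x,y)\sim\gamma_h$, the pair $(x,\hat v+\varepsilon\zeta)$ has the law of $(x,\hat v)$ under $\tilde\gamma_h$, and
$$|\zeta|\le K,\qquad\zeta=0\text{ unless }z\in Z_h,\qquad\mathbb E[\zeta\mid\hat u]=0. \tag{11}$$
The last identity holds because the law of $\hat z$ is unchanged. There is a symmetric statement for $(\hat u,y)$.

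## B The local regime

In this appendix $k+2q\le4$, so $q<2$ and $h^2\le\tau\ll\varepsilon\ll h$.

Put $\Omega_h(z,z')=\omega_h(|u-u'|)\,\omega_h(|v-v'|)$. Call $\varsigma$ a *subplan* if its marginals are at most $\mu_E$ and $\nu_F$. By (8), uniformly in $z$ and in the subplan,
$$\int\Omega_h(z,z')\,d\varsigma(z')\le C\varepsilon^2,\qquad\int_{|z-z'|\ge r}\Omega_h(z,z')\,d\varsigma(z')\le C_rh^2\tau=o(\varepsilon^2). \tag{12}$$

Call a compact set $Z\subset\mathcal R$ *good* if $f$ and $g\circ T$ are positive and continuous on $A$, and there is a continuous selection $\kappa_u\in\operatorname{Opt}(u,Tu)$. By measurable selection and Lusin's theorem, countably many good sets cover almost all of $\mathcal R$. Fix one.

For $u\in A$ and $\lambda\in\mathcal K$, define
$$\mathcal F_u(\lambda)=\iint|\xi-\xi'|^2|\eta-\eta'|^2\,d\lambda\,d\lambda\qquad\text{if }k+2q=4,$$
$$\mathcal F_u(\lambda)=\iint\!\int_{\mathbb R}\Phi_1\Big(\frac{|r|}{f(u)},|\xi-\xi'|\Big)\Phi_1\Big(\frac{|r|}{g(Tu)},|\eta-\eta'|\Big)dr\,d\lambda\,d\lambda\qquad\text{if }k+2q<4.$$
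This function is continuous on $A\times\mathcal K$. Expand the square in (4) and use $\Phi_1(r/c,s)=c^{-q}\Phi_1(r,cs)$. This shows that $\operatorname{Opt}(u,Tu)$ is the set of maximizers of $\mathcal F_u$ on $\Pi(\mu_u,\nu_{Tu})$.

### B.1 Decoupling of the fibres

Given subplans $\varsigma_h$, call a family of kernels $\lambda_z^h\in\mathcal K$ *admissible* if the $W_1$ distances from its two marginals to $\mu_u$ and $\nu_v$ tend to $0$ in $L^1(\varsigma_h)$.

**Lemma 4.** *Let $\varsigma_h$ be subplans concentrated on $Z_h$, or on $Z$, whose mass tends to $\sigma(Z)$. There are weights $0\le w_h(z)\le C$ with*
$$\lim_{t\to0}\ \limsup_{h\to0}\ \varsigma_h(w_h<t)=0 \tag{13}$$
*such that every admissible family satisfies*
$$\varepsilon^{-2}J_h(\varsigma_h\otimes\lambda^h_z)\le\int w_h(z)\,\mathcal F_u(\lambda_z^h)\,d\varsigma_h+o(1). \tag{14}$$
*Equality holds if $\int W_1(\lambda_z^h,\lambda_u)\,d\varsigma_h\to0$ for some continuous map $u\mapsto\lambda_u$.*

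*Proof.*

*Part 1: reduction to one fibre.* Consider the symmetric bilinear form
$$P_{z,z'}(\lambda,\lambda')=\iint\Phi_h(|u-u'|,|\xi-\xi'|)\,\Phi_h(|v-v'|,|\eta-\eta'|)\,d\lambda(\xi,\eta)\,d\lambda'(\xi',\eta').$$
By (7), $P_{z,z'}/\Omega_h(z,z')$ is uniformly bounded and Lipschitz on $\mathcal K^2$.

We use the argument of Schoenberg (1938). Since $q<2$,
$$\Phi_h(r,s)=c_q\int_0^\infty e^{-tr^2}\big(1-e^{-th^2s^2}\big)\,t^{-1-q/2}\,dt,\qquad c_q>0.$$
Insert this formula twice and evaluate $P_{z,z'}$ on a signed measure with zero marginals. Only the product of the two Gaussian kernels contributes, so the result is nonnegative.

For general $\lambda,\lambda'$, first move the marginals of $\lambda'$ onto those of $\lambda$. This gives
$$2P_{z,z'}(\lambda,\lambda')\le P_{z,z'}(\lambda,\lambda)+P_{z,z'}(\lambda',\lambda')+C\,\Omega_h(z,z')\,\delta,$$
where $\delta$ is the sum of the $W_1$ distances between corresponding marginals.

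Apply this to $\lambda_z^h,\lambda_{z'}^h$ and integrate. By admissibility, (12) and the continuity of the fibres on $A$ and $B$,
$$J_h(\varsigma_h\otimes\lambda_z^h)\le\iint P_{z,z'}(\lambda_z^h,\lambda_z^h)\,d\varsigma_h(z')\,d\varsigma_h(z)+o(\varepsilon^2).$$
In the equality case, (12) and the Lipschitz bound let us replace $\lambda^h_{z'}$ by $\lambda_z^h$ directly. It remains to find $w_h$ such that
$$\sup_{\lambda\in\mathcal K}\Big|\varepsilon^{-2}\int P_{z,z'}(\lambda,\lambda)\,d\varsigma_h(z')-w_h(z)\mathcal F_u(\lambda)\Big|\longrightarrow0\quad\text{in }L^1(\varsigma_h). \tag{15}$$

*Part 2: the case $k+2q=4$.* Take
$$w_h(z)=\frac{q^2}{4\varepsilon^{2}}\int\Omega_h(z,z')\,d\varsigma_h(z').$$
The error in the second estimate of (7) has $L^2$ norm $O(h^2)=o(\varepsilon)$. Cauchy-Schwarz gives (15).

Let $\square_r(z)$ be the dyadic cube of $\mathbb R^{2k}$ of side $r$ containing $z$. Since $\Omega_h\ge h^4(|z-z'|+h)^{-k}$,
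$$w_h(z)\ge\frac c{\log(1/h)}\sum_{r\in[h,1]\text{ dyadic}}r^{-k}\,\varsigma_h(\square_r(z)).$$
By Lemma 2, at most $Cr^{-k}$ cubes of side $r$ carry mass. Thus, for each $r$, the points with $\varsigma_h(\square_r(z))<tr^k$ have total mass at most $Ct$. By Markov's inequality, outside a set of mass $2Ct$, at least half of the summands are at least $t$. This proves (13).

*Part 3: the case $k+2q<4$.* Here $k=1$, and we take $w_h=1$. The marginal densities $f_h,g_h$ of $\varsigma_h$ converge in $L^1$ to $1_Af$ and $1_Bg$. By continuity of translations in $L^1$, there is $R_h\to\infty$ such that
$$\int_{-R_hh}^{R_hh}\big(|f_h(u+r)-f(u)|+|g_h(v+r)-g(v)|\big)\,dr=o(h) \tag{16}$$
uniformly for $z$ outside a set of mass $o(1)$. By compactness, it suffices to show that the supremum in (15) tends to $0$ along any sequence $z_h\to z_0\in Z$ of such points.

Suppose $H(z_0)>0$; the other case follows by reflecting $v$. The left side of (9) equals $\int_u^{u'}\!\int_v^{v'}H_{\sigma_h}$. So two points of $Z_h$ near $z_0$ with $(u-u')(v-v')<0$ satisfy
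$$\min(|u-u'|,|v-v'|)\le C\varepsilon.$$
Also, a point of $Z_h$ is near $z_0$ as soon as one of its coordinates is. The same facts hold on $Z$.

Fix $R$, and let $z'$ be a point of that set with $|u'-u_h|\le Rh$. As functions of $z''$, the differences $1_{u''\le u'}-1_{u''\le u_h}$ and $1_{v''\le v'}-1_{v''\le v_h}$ agree $\varsigma_h$-almost everywhere outside four strips of width $C\varepsilon$. Therefore
$$\int_{u_h}^{u'}f_h=\int_{v_h}^{v'}g_h+O(\varepsilon).$$
By (16), this first forces $|v'-v_h|\le R_hh$, and then gives
$$g(v_0)(v'-v_h)=f(u_0)(u'-u_h)+o(h).$$

Now push $\varsigma_h/h$ forward by $z'\mapsto(z'-z_h)/h$. On $[-R,R]\times\mathbb R$, the result converges to the image of Lebesgue measure under $r\mapsto(r/f(u_0),r/g(v_0))$. We have $\Phi_h(hr,s)=h^q\Phi_1(r,s)$ and $\varepsilon^2=h^{1+2q}$. By Cauchy-Schwarz, the complement of the strip contributes at most $C(\int_R^\infty\omega_1^2)^{1/2}$ to (15). Letting $h\to0$ and then $R\to\infty$ proves (15). ∎

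### B.2 Proof of Theorem 1

Apply Lemma 3 with $\alpha=\beta=0$, $M=0$ and the optimal selection $\kappa_u$. Let $K=K_h\to\infty$ so slowly that $K\tau\ll\varepsilon$ and $K\varepsilon\ll h$. Then $\gamma_h'\to1_Z\gamma$.

*Part 1: comparison.* Replacing $\gamma_h$ by $\tilde\gamma_h$ leaves the first term of (2) unchanged. By (8) and (11), it changes the next two by $O(K\varepsilon\tau)=o(\varepsilon^2)$. Optimality gives
$$J_h(\tilde\gamma_h)\le J_h(\gamma_h)+o(\varepsilon^2).$$

The common part $\gamma_h-\gamma_h'$ converges to $1_{Z^c}\gamma$. Its mass within distance $r$ of $Z$ thus tends to $0$ as $h\to0$ and then $r\to0$. By (12), its cross terms with $\gamma_h'$ and with $\pi_h'$ are $o(\varepsilon^2)$. Hence
$$J_h(\pi_h')\le J_h(\gamma_h')+o(\varepsilon^2). \tag{17}$$

*Part 2: averaging.* The conditional laws of $\gamma_h'$ given $z$ need not be admissible, so we average them. Choose $\ell$ with $K\varepsilon\ll\ell\ll h$, and a grid of cubes of side $\ell$ in $\mathbb R^{2k}$. Let $\lambda_z^h$ be the law of $(\xi,\eta)$ under $\gamma_h'$ given the cube of $z$.

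Passing from $\gamma_h'$ to $\sigma_h'\otimes\lambda_z^h$ only moves $z$ inside its cube. By (7) and (12),
$$J_h(\gamma_h')=J_h(\sigma_h'\otimes\lambda_z^h)+o(\varepsilon^2),\qquad\sigma_h'\otimes\lambda_z^h\to1_Z\gamma. \tag{18}$$

We claim that $\lambda^h$ is admissible for a suitable translate of the grid. Under $\gamma_h'$, draw $v^*$ from $\sigma_h'(\cdot\,|u)$, independently of $(v,\xi)$ given $u$. Then $|v^*-v|\le K\varepsilon$. For a uniformly translated grid, $(u,v)$ and $(u,v^*)$ lie in different cubes with probability at most $kK\varepsilon/\ell=o(1)$. Choose a translate for which this event and its symmetric counterpart have mass $o(1)$.

The law of $(u,v^*,\xi)$ is $\sigma_h'\otimes\mu_u'$. By item 2 of Lemma 3, the laws of $(\text{cube},\xi)$ under $\gamma_h'$ and under $\sigma_h'\otimes\mu_u$ therefore differ by $o(1)$ in total variation. The oscillation of $\mu_u$ on a cube tends to $0$ in $W_1$. The same reasoning applies to $\eta$, which proves the claim.

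*Part 3: conclusion.* Apply Lemma 4 with $\varsigma_h=\sigma_h'$, using the equality case for $\pi_h'$. With (17) and (18), we get
$$\int w_h(z)\big(\mathcal F_u(\kappa_u)-\mathcal F_u(\lambda_z^h)\big)\,d\sigma_h'\le o(1).$$
Let $\Theta$ be a weak cluster point of the laws of $(z,\lambda_z^h,w_h(z))$ under $\sigma_h'$. For $\Theta$-almost every $(z,\lambda,w)$, we have $z\in Z$ and $\lambda\in\Pi(\mu_u,\nu_v)$. By (13), also $w>0$.

The function $w\,(\mathcal F_u(\kappa_u)-\mathcal F_u(\lambda))$ is thus nonnegative and has nonpositive integral. So $\lambda\in\operatorname{Opt}(z)$ almost surely. By (18), $\gamma_z$ is the conditional mean of $\lambda$ given $z$. This proves the first assertion on $Z$, hence on $\mathcal R$.

Under the uniqueness assumptions, every limit plan is the MK plan. The second assertion follows by compactness. ∎

### B.3 Proof of Theorem 3

We may argue along sequences for which $\gamma_h$ converges. By (6), the limit has base plan $\sigma$. From (2), (6) and (8),
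$$0\le Q_h(\gamma_h)-Q_h(\pi)\le-c\,\Delta(\sigma_h)^2+C\tau\Delta(\sigma_h)+J_h(\gamma_h)-J_h(\pi). \tag{19}$$
Since $0\le J_h\le C\varepsilon^2$, we get $\Delta(\sigma_h)\le C\varepsilon$. The first two terms on the right sum to at most $C\tau^2=o(\varepsilon^2)$.

Let $\pi$ be an MK plan, and choose a good set $Z$ with $\kappa_u=\pi_{(u,Tu)}$. By (12), (18), Lemma 4 and the optimality of $\kappa_u$,
$$J_h(\gamma_h)\le J_h(\sigma_h'\otimes\kappa_u)+C_0\varepsilon^2(1-\sigma(Z))+o(\varepsilon^2),$$
with $C_0$ independent of $Z$.

Outside a set of mass $o(1)$, we have $|v-Tu|\le\sqrt{\varepsilon h}\ll h$. Remove that set from $\sigma_h'\otimes\kappa_u$ and replace $v$ by $Tu$. By (7) and (12), this changes $J_h$ by $o(\varepsilon^2)$. The resulting measure is dominated by $\pi$, and the integrand of $J_h$ is nonnegative. Letting $\sigma(Z)\to1$ gives $J_h(\gamma_h)\le J_h(\pi)+o(\varepsilon^2)$. With (19), this yields $\mathcal E_h(\pi)=GW_h^2+o(\varepsilon^2)$.

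Conversely, suppose $\pi$ is not an MK plan. There is a good set $Z$ of positive measure on which $\pi_z$ is continuous and not optimal. Let $\pi'$ be obtained by replacing $\pi_z$ with $\kappa_u$ on $Z$. The first three terms of (2) are constant on $\Pi_\sigma$, and the cross terms between $Z$ and its complement are $o(\varepsilon^2)$, as in Part 1 above. Lemma 4 with $\varsigma_h=1_Z\sigma$ gives
$$Q_h(\pi')-Q_h(\pi)=\varepsilon^2\int_Zw_h\big(\mathcal F_u(\kappa_u)-\mathcal F_u(\pi_z)\big)\,d\sigma+o(\varepsilon^2)\ge c\,\varepsilon^2$$
for small $h$, by (13). ∎

## C The nonlocal regime

*Proof of Theorem 2.* Now $\varepsilon=h^2$, and $\int|u-u'|^{2q-4}d\mu_E(u')$ is uniformly bounded. The same holds for $\nu_F$. So $a$ and $b$ are continuous, and $\mathcal J_Z$ is continuous in total variation on $\Pi_\sigma$.

Let $\pi$ be a competitor. By Lusin's theorem, we may assume that $Z$ is compact and that $\kappa_u=\pi_{(u,Tu)}$ is continuous. Indeed, shrink $Z$ slightly and reset $\pi$ to $\gamma$ on the part removed.

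*Part 1: the shear.* Choose continuous, compactly supported fields $\alpha^*(x)$ and $\beta^*(y)$ such that
$$H(z)^T\alpha^*(x)=a(z,\xi),\qquad H(z)\beta^*(y)=b(z,\eta)\qquad\text{for }z\in Z.$$
This is possible because $Z$ is a compact graph over both $A$ and $B$. Fix $K\ge1$ and take smooth, compactly supported $\alpha,\beta$ within $K^{-2}$ of these fields. Their bound $M$ can be chosen independently of $K$.

Build $\tilde\gamma_h$ as in Appendix A.3. Along a subsequence, $\tilde\gamma_h\to\tilde\gamma$, and Lemma 3 gives $W_1(\tilde\gamma,\pi)\le CK^{-1/2}$.

Put
$$\theta_\alpha(x,x')=\theta(x,x')-\langle\alpha(x)-\alpha(x'),n(u-u')\rangle,$$
define $\theta_\beta(y,y')$ likewise, and let $I_{\alpha,\beta}(\pi)=\iint\theta_\alpha\theta_\beta\,d\pi\,d\pi$. Both kernels are square integrable, so $I_{\alpha,\beta}$ is weakly continuous on $\Pi(\mu,\nu)$.

Write $D_h(x,x')=|\hat u-\hat u'|^q+h^2\theta_{\alpha,h}(x,x')$. Then $\theta_{\alpha,h}\to\theta_\alpha$ for $u\ne u'$, and $|\theta_{\alpha,h}|\le C(1+|u-u'|^{q-2})$. The convergence therefore holds in $L^2(\mu\otimes\mu)$. The same holds for $y$.

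Since $\gamma_h$ and $\tilde\gamma_h$ give $\hat z$ the same law,
$$0\ge\frac{Q_h(\tilde\gamma_h)-Q_h(\gamma_h)}{h^4}=I_{\alpha,\beta}(\tilde\gamma)-I_{\alpha,\beta}(\gamma)+X_h+Y_h+o(1). \tag{20}$$
Here, for two independent copies of the triple in (11),
$$X_h=\mathbb E\Big[\theta_{\alpha,h}(x,x')\,\frac{|\hat v-\hat v'+h^2(\zeta-\zeta')|^q-|\hat v-\hat v'|^q}{h^2}\Big],$$
and $Y_h$ is the symmetric term.

*Part 2: the mixed terms.* Pass to a subsequence along which the law of $(x,y,\zeta)$ converges. In the limit, $(x,y)\sim\gamma$, $\mathbb E[\zeta\mid u]=0$, and $\zeta=0$ unless $z\in Z$.

The quotient in $X_h$ is bounded by $CK$. It converges uniformly on $\{|v-v'|\ge r\}$, whose complement has probability $O(r^k)$. Approximating $\theta_\alpha$ in $L^1(\mu\otimes\mu)$ by continuous functions, we obtain
$$X_h\to\mathbb E\big[\theta_\alpha(x,x')\langle n(v-v'),\zeta-\zeta'\rangle\big]=2\,\mathbb E\big\langle\zeta,\ a(z,\xi)-H(z)^T\alpha(x)+\Gamma(z)\big\rangle,$$
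where
$$\Gamma(z)=\int\langle\alpha(x'),n(u-u')\rangle\,n(v-v')\,d\gamma(x',y').$$
On $Z$, the field $\Gamma$ is a function of $u$, so its contribution vanishes. Also $|a-H^T\alpha|\le CK^{-2}$ there. Hence $\limsup|X_h|\le C/K$, and likewise for $Y_h$.

Since $I_{\alpha,\beta}=I_{\alpha^*,\beta^*}+O(K^{-2})$, inequality (20) gives $I_{\alpha^*,\beta^*}(\tilde\gamma)\le I_{\alpha^*,\beta^*}(\gamma)+C/K$. Letting $K\to\infty$,
$$I_{\alpha^*,\beta^*}(\pi)\le I_{\alpha^*,\beta^*}(\gamma).$$

*Part 3: identification.* The plans $\pi$ and $\gamma$ give the same law to $(x,v)$, and the same law to $(u,y)$. So they define the same fields $a$ and $b$. Expanding,
$$\begin{aligned}I_{\alpha^*,\beta^*}(\pi)={}&\iint\theta(x,x')\theta(y,y')\,d\pi\,d\pi+2\int\big(\langle\alpha^*,H\beta^*\rangle-\langle\alpha^*,b\rangle-\langle\beta^*,a\rangle\big)\,d\pi\\&-2\iint\langle\alpha^*(x),n(u-u')\rangle\,\langle\beta^*(y'),n(v-v')\rangle\,d\pi\,d\pi.\end{aligned}$$
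The last term depends only on the laws of $(x,v)$ and $(u',y')$. The integrand of the middle term equals $-\langle a,H^{-1}b\rangle$ on $Z$, and $\pi=\gamma$ elsewhere. Therefore
$$\mathcal J_Z(\pi)-\mathcal J_Z(\gamma)=I_{\alpha^*,\beta^*}(\pi)-I_{\alpha^*,\beta^*}(\gamma)\le0. \qquad ∎$$

## D Remaining proofs

We use that a plan of zero GW cost is carried by the graph of an isometry.

*Proof of Proposition 1.*

*Part 1.* A monotone plan between atomless measures is almost everywhere one-to-one. On its support,
$$|H_\sigma(u,v)|=q^2\int|u-u'|^{q-1}|v-v'|^{q-1}\,d\sigma>0.$$
Continuity and compactness give the bound on the inverse.

*Part 2.* Similarities preserve optimality and regularity, so we ignore them. Consider minimizers $\sigma_j$ whose marginals tend to $\rho$ in $W_\infty$. It suffices to find a subsequence that eventually satisfies the conclusion. A subsequence converges to a plan of zero cost. After applying an isometry that preserves $\rho$, we may assume that this is the identity plan $\sigma$.

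The linearized costs converge uniformly to $\langle\Psi u,\Psi v\rangle_{L^2(\rho)}$, where $\Psi u=|u-\cdot|^q$. The map $\Psi$ is Lipschitz and injective on $\operatorname{spt}\rho$.

Let $(u,v)$ be a cluster point of the supports of the $\sigma_j$. Together with the diagonal of $\operatorname{spt}\rho$, it forms a cyclically monotone set for the cost $\|\Psi u-\Psi v\|^2$. Subdivide $[u,v]$ into $N$ equal steps $u_0,\dots,u_N$. Then
$$\|\Psi u-\Psi v\|^2\le\sum_i\|\Psi u_i-\Psi u_{i+1}\|^2\le C/N,$$
so $u=v$. The supports thus approach the diagonal.

Near the diagonal, $H_{\sigma_j}$ is uniformly close to the positive definite matrix $\int n(u-u')n(u-u')^Td\rho(u')$. This follows from the cutoff argument of Appendix A.1. Hence the gradient in $u$ of the linearized cost is injective as a function of $v$ on each section of $\operatorname{spt}\sigma_j$. That gradient equals the gradient of a Lipschitz Kantorovich potential wherever the latter exists. So almost every section is a single point, and the same holds in the other direction.

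*Part 3.* Center the measures and put $m=\int uv\,d\sigma$, so that $H_\sigma=4(uv+m)$. If $m=0$, the claim is clear. Otherwise, the linearized cost is $u^2v^2+4muv$ up to separable terms. For two distinct points of the hyperbola $uv=-m$, its double difference is
$$-m^2\Big(\frac u{u'}+\frac{u'}u-2\Big)^2<0.$$
The hyperbola therefore contains at most one point of $\operatorname{spt}\sigma$. ∎

*Proof of Corollary 1.* The identity is the unique optimal base plan. It is regular with $H^{-1}$ bounded, since $H(u,u)$ is positive definite.

*Part 1.* As $f=g$, the loss $L_z$ vanishes exactly when $s=s'$. So $\operatorname{Opt}(z)$ consists of the plan induced by $I_u$, and Theorem 1 applies.

*Part 2.* Let $m$ be a centered, asymmetric, absolutely continuous law on $\mathbb R$ whose support is a compact interval. Take $\mu=\mu_E\otimes m$ and $I_u\xi=s(u)\xi$, where $s=-1$ on a set $U$ and $s=1$ elsewhere. Since $2q-4>-k$, we can take $\mu_E(U)>0$ so small that
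$$V(u)=\int|u-u'|^{2q-4}s(u')\,d\mu_E(u')>0\qquad\text{on }\operatorname{spt}\mu_E.$$

Suppose $\gamma=(\mathrm{Id},T_I)_\#\mu$ were a limit plan. By Theorem 2, it would maximize the differential of (5) at $\gamma$ over $\Pi_\sigma$. Almost every fibre plan would then maximize the integral of
$$c_u(\xi,\eta)=\frac{q^2}4\iint|u-u'|^{2q-4}(\xi-\xi')^2\big(\eta-s(u')\xi'\big)^2\,dm(\xi')\,d\mu_E(u')-\langle a,H^{-1}b\rangle.$$
Because $m$ is centered, $a$ is even in $\xi$ and $b$ is even in $\eta$. Hence
$$\partial_\xi\partial_\eta c_u(0,0)=q^2\operatorname{Var}(m)\,V(u)>0.$$
For $u\in U$, the support of the fibre plan contains $(t,-t)$ and $(-t,t)$ for all small $t$. This contradicts monotonicity for $c_u$. ∎

*Proof of Corollary 2.*

*Part 1: stability.* We follow the perturbation argument for classical scaling (Sibson, 1979). Center $\rho=\mu_E$; its covariance is invertible. Let $\varsigma\in\Pi(\rho,\rho)$ and $e=\mathcal E_0(\varsigma)^{1/2}$.

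Since $q\le2$, the function $|u-u'|^2-|v-v'|^2$ has norm $O(e)$ in $L^2(\varsigma\otimes\varsigma)$. Centering in $z$ and in $z'$ gives the same bound for $\langle u,u'\rangle-\langle v,v'\rangle$. Multiplying by $u'$ and integrating in $z'$ gives $\|u-Gv\|_{L^2(\varsigma)}\le Ce$ for a bounded matrix $G$. Substituting back yields $|G^TG-\mathrm{Id}|\le Ce$. So there is an orthogonal matrix $O$ with
$$\|u-Ov\|_{L^2(\varsigma)}\le Ce,\qquad W_1(O_\#\rho,\rho)\le Ce.$$

No nonzero skew matrix generates a flow that preserves $\rho$. Hence finitely many smooth test functions $\varphi_i$ make $O\mapsto(\int\varphi_i\circ O\,d\rho)_i$ an immersion at the identity. With asymmetry and compactness, this gives $|O-\mathrm{Id}|\le CW_1(O_\#\rho,\rho)$ for all orthogonal $O$. Thus $\|u-v\|_{L^2(\varsigma)}\le Ce$, which implies (6).

*Part 2: the value.* By Theorem 3, it suffices to evaluate an MK plan $\pi$:
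$$\mathcal E_h(\pi)=\iint\big(\Phi_h(|u-u'|,|\xi-\xi'|)-\Phi_h(|u-u'|,|\eta-\eta'|)\big)^2\,d\pi\,d\pi.$$
The kernel $\omega_h^2/\varepsilon^2$ has bounded integral on bounded sets and concentrates at $0$. By (7) and continuity of translations in $L^1$, we may restrict to $|u-u'|\le1$ and replace $f(u')\pi_{(u',u')}$ by $f(u)\pi_{(u,u)}$. The error is $o(\varepsilon^2)$. Finally, uniformly for bounded $s,s'$,
$$\varepsilon^{-2}\int_{|p|\le1}\big(\Phi_h(|p|,s)-\Phi_h(|p|,s')\big)^2\,dp\longrightarrow L(s,s').$$
This follows by scaling if $k+2q<4$, and from the second estimate of (7) if $k+2q=4$. ∎
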